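# The Maximum in the Statistical Finite Element Method: Exact Error Asymptotics and a Continuity Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk assessments based on the statistical finite element method (StatFEM) depend on the law of the maximum of the solution, whose convergence has so far been studied only experimentally. We determine its first-order discretisation error for elliptic problems with white-noise forcing in dimensions $d\le 3$. On every quasi-uniform mesh, the prior and posterior laws of the maximum converge at order $h^{2-d/2}$ in every Wasserstein distance, with no logarithmic factor. On piecewise uniform meshes we identify the leading bias of the quantile function, and remove it by a deterministic correction that does not depend on the data. The results rest on a new limit theorem: magnified around its highest point, the solution converges in total variation to a universal self-similar field. This includes the critical dimension two, in which the gradient is logarithmically correlated.

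## 1 Introduction

Whether an engineering system is safe often depends on a single number, such as its largest displacement or its highest temperature. When the loads are uncertain, this number is the maximum of the random solution of a partial differential equation (PDE), and decisions are based on its quantiles.

StatFEM [12] offers a way to compute these quantiles. A Gaussian model of the load is propagated through a finite element solver, and the result is conditioned on sensor readings. Papandreou, Cockayne, Girolami and Duncan [20] proved that bounded linear functionals of the resulting posterior converge at order $h^2$ in the mesh width $h$. For the maximum under a load of short correlation length, they measured a prior rate of $1.35$ and posterior rates between $1.31$ and $2.19$. They named the control of quantiles and extrema, through Wasserstein-$p$ distances, as a goal for future work.

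The difficulty is that the error in the maximum is made at a point selected by the solution itself. Near that point the solution is not Gaussian, and at the scale of the mesh it looks different from the solution near any fixed point. This paper describes the solution there when the load is white noise, the usual idealisation of a load whose correlation length is below the mesh width. The description gives the first-order error of StatFEM for the maximum.

### 1.1 Related Work

Besides [20], error estimates for the StatFEM posterior mean are given in [16]. For elliptic equations driven by white noise, weak error bounds for twice differentiable functionals are proved in [5]. These results do not apply to the maximum.

Our results are modelled on the theorem of Asmussen, Glynn and Pitman [2], who found the limit law of the error made by sampling a Brownian maximum on a grid. The mean of that law is the constant in the continuity correction of Broadie, Glasserman and Kou [7]. Ivanovs [15] treated Lévy processes. These arguments use path decompositions at the maximum. For Gaussian processes without the Markov property, the lack of a description near the maximum was identified as the obstacle in [3]. Mönch [19] recently constructed the tangent law at the maximum of fractional Brownian motion with Hurst index below $1/2$, and sharp persistence asymptotics for all Hurst indices followed in [22]. Integrated Brownian motion conditioned to be positive, a relative of our one-dimensional limit, was constructed in [13].

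All of these works concern processes with one parameter. Locally, our solution is the continuum membrane model. In dimensions two and three its lattice maximum is known to converge in law [8], but we know of no tangent law at its maximum and no first-order error formula. Two further features separate our problem from the sampling of a rough process. In dimensions one and two, typical increments over a distance $h$ are much larger than the error we seek. In dimensions two and three, the finite element solution does not interpolate the true solution, and its nodal error contributes at leading order.

### 1.2 Contributions

- We prove that the solution has a universal tangent field at its maximum (Theorem 1).
- We bound the prior and posterior errors for the maximum by $Ch^{2-d/2}$ in every Wasserstein distance, on general quasi-uniform meshes (Theorem 2).
- On piecewise uniform meshes we find the limit law of the pathwise error, the leading bias of the quantiles, and a correction that removes this bias (Theorem 3).
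- We show that the pathwise order is exact for $d\le3$, and that the Wasserstein order cannot be improved for $d\le 2$ (Proposition 2).

### 1.3 Structure of the Paper

Section 2 sets out the model and Section 3 states the results. Section 4 specialises them to the Poisson equation, and Section 5 lists what remains open. All proofs are in the supplementary material that follows the references.

### 1.4 Notation

Throughout, $d\in\{1,2,3\}$ and
$$\alpha=2-d/2,\qquad (\mathcal Z_rw)(y)=r^{-\alpha}w(ry).$$
The open ball is $B(x,r)$, and $B_r=B(0,r)$. We write $\|\cdot\|_q$ for spatial $L^q$ norms and $\langle\cdot,\cdot\rangle$ for the $L^2$ pairing. The fundamental solution of $-\Delta$ on $\mathbb R^d$ is $\Gamma$.

We fix smooth cutoffs with values in $[0,1]$. The function $\eta$ equals $1$ on $\bar B_{1/2}$ and has compact support in $B_1$. The function $\chi_j$ equals $1$ on $\bar B_j$ and has compact support in $B_{j+1}$. Positive constants $c,C,\theta$, and those implied by $\lesssim$, may change between lines. They never depend on $h$ or on another scale parameter.

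A *kernel* is a compactly supported $k\in L^{5/2}$ whose distributional Laplacian is a finite measure. For continuous $w$ we put
$$\ell_k(w)=-\int w\,\mathrm d(\Delta k),\qquad N(k)=\big(\|k\|_{5/3}\|k\|_{5/2}\big)^{1/2}\ge\|k\|_2 .$$
Thus $\ell_k(w)=\langle-\Delta w,k\rangle$ for $w\in H^2$.

### 1.5 Relevant Probability-Theoretic Concepts

For laws on $\mathbb R$, the Wasserstein distance $W_p$ is the $L^p(0,1)$ distance between their quantile functions. The sub-Gaussian norm of a random variable is $\|Z\|_\psi=\sup_{p\ge1}p^{-1/2}(\mathbb E|Z|^p)^{1/p}$.

Let $Z$ be a centred continuous Gaussian field. For $\varphi$ in its Cameron–Martin space, $(Z,\varphi)$ denotes the associated $\mathcal N(0,\|\varphi\|^2)$ variable. We use the following facts; general references are [1, 4].

**(G1) Cameron–Martin.** For $F\ge0$,
$$\mathbb EF(Z)=\mathbb E\big[F(Z+\varphi)e^{-(Z,\varphi)-\|\varphi\|^2/2}\big].$$
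Hence each of $\mathbb P(Z\in E)$ and $\mathbb P(Z+\varphi\in E)$ is at most $e^{\|\varphi\|^2/2}$ times the square root of the other. If $\|\varphi\|=1$, then $(Z,\varphi)$ is independent of $Z-(Z,\varphi)\varphi$. Consequently, a functional satisfying $F(Z+t\varphi)=F(Z)+t$ has a density bounded by $\|\varphi\|$.

**(G2) Dudley and Borell.** The expected supremum is bounded by the entropy integral, and $\mathbb P(|\sup Z-\mathbb E\sup Z|>t)\le2e^{-t^2/2s^2}$, where $s^2=\sup\operatorname{Var}Z$.

One consequence is used repeatedly. Suppose that the Cameron–Martin norm dominates the $H^2$ seminorm on a ball $B$ of radius $r$. Let $\Pi$ be a fixed bounded projection of $C(\bar B_1)$ onto the affine functions, rescaled to $B$. The Bramble–Hilbert lemma and the embedding $H^2\subset C^{1/2}$ give
$$\big\|\sup\nolimits_B|Z-\Pi Z|\big\|_\psi\lesssim r^\alpha. \tag{1}$$

**(G3) Hargé [14].** If $Z'$ is $Z$ conditioned on a convex set of positive probability, then $\mathbb EF(Z'-\mathbb EZ')\le\mathbb EF(Z)$ for continuous convex $F\ge0$.

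**(G4) Sudakov–Fernique.** Increasing the variances of all increments does not decrease the expected maximum.

**(G5) Uniqueness [17, Lemma 2.6].** If all increments between distinct points have positive variance, then almost surely the supremum is attained at no more than one point.

**(G6) Feldman–Hájek.** If the Cameron–Martin inner product is perturbed by an operator of sufficiently small Hilbert–Schmidt norm, the new law has a density with second moment at most $2$.

## 2 The Statistical Finite Element Method

### 2.1 The Finite Element Method

Consider the problem
$$\mathcal Lu:=-\nabla\cdot(\kappa\nabla u)=f\ \text{ in }D,\qquad u=0\ \text{ on }\partial D .$$

**Assumption 1 (data).** The domain $D\subset\mathbb R^d$ is a bounded open convex polytope, and $\kappa\in C^\infty(\bar D)$ is strictly positive. ◆

**Assumption 2 (quasi-uniform meshes).** The meshes are conforming triangulations of $D$. Every element has diameter at most $Ch$ and contains a ball of radius $h/C$. ◆

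Let $V_h$ be the continuous piecewise linear functions that vanish on $\partial D$, and let $I_h$ be nodal interpolation. The Ritz projection $R_hv\in V_h$ is defined by $\int\kappa\nabla(v-R_hv)\cdot\nabla\phi=0$ for all $\phi\in V_h$. Integration by parts on each element extends $R_h$ to continuous $v$. The exact and discrete Green's functions are denoted by $G_x$ and $G_x^h$, so that
$$(R_hv-v)(x)=\langle\mathcal Lv,e_x\rangle,\qquad e_x:=G_x^h-G_x. \tag{2}$$

Exact asymptotics require the shape of the mesh to settle down. Let $\mathcal K$ be the Kuhn triangulation of $\mathbb R^d$, which divides each unit cube into $d!$ simplices around its main diagonal.

**Assumption 3 (piecewise uniform meshes).** There are finitely many disjoint open sets $D_i\subset D$, covering $D$ up to a null set, and invertible matrices $A_i$, such that on $D_i$ each mesh coincides with a translate of $hA_i\mathcal K$. ◆

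This holds for the standard meshes of the interval, square and cube. It also holds for the regular (Freudenthal) refinements of any fixed triangulation.

### 2.2 The StatFEM Prior and Posterior

The load is $f=\bar f+\sigma\xi$, where $\bar f\in L^2(D)$, $\sigma>0$ and $\xi$ is white noise. The true prior $\nu_\star$ is the law of $u=\mathcal L^{-1}f$. Its Cameron–Martin space is $H^2\cap H_0^1$ with norm $\|\mathcal Lv\|_2/\sigma$, which is equivalent to the $H^2$ norm. The StatFEM prior $\nu_h$ is the law of $u_h=R_hu$.

The data are $\mathbf v=Su+\zeta$, where $S:C(\bar D)\to\mathbb R^s$ is bounded and linear and $\zeta\sim\mathcal N(0,\epsilon^2I)$ with $\epsilon>0$. Point sensors are allowed. For fixed $\mathbf v$, the posteriors $\tilde\nu_\star$ and $\tilde\nu_h$ have densities proportional to
$$\Lambda(u)=\exp\big(-|Su-\mathbf v|^2/2\epsilon^2\big)$$
with respect to $\nu_\star$ and $\nu_h$. Taking $S=0$ recovers the priors.

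The quantity of interest is $M(u)=\max_{\bar D}u\ge0$, abbreviated to $M$. When $M>0$ the maximiser $x_\star$ is almost surely unique. When $M=0$ we let $x_\star$ be a boundary point. The latter event is null if $d\ge2$, by Lemma 5.

## 3 Discretisation Error Analysis

The first result concerns the true solution. Near its peak, it loses all memory of the domain, the mean load and the data.

**Theorem 1 (Shape of the Peak).** *There is a continuous random field $Y_\infty$ on $\mathbb R^d$, whose law depends only on $d$, with the following properties. It vanishes at $0$, is negative elsewhere, and has the same law as $\mathcal Z_rY_\infty$ for every $r>0$. Under Assumption 1, let $u$ have any law that is absolutely continuous with respect to $\nu_\star$ and concentrated on $\{M>0\}$. Put*
$$w(y)=\sigma^{-1}\kappa(x_\star+y)\big(u(x_\star+y)-M\big). \tag{3}$$
*Then, for every $R$, the law of $\mathcal Z_rw$ on $C(\bar B_R)$ converges in total variation to that of $Y_\infty$ as $r\to0$.* ◆

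Bounding the error in the maximum by $\|u-u_h\|_\infty$ gives order $h^\alpha\sqrt{\log(1/h)}$. The next theorem removes the logarithm.

**Theorem 2 (Rate of Convergence).** *Under Assumptions 1 and 2, for every $p\in[1,\infty)$ there is a constant $C$ such that, for small $h$,*
$$\big(\mathbb E|M(u)-M(u_h)|^p\big)^{1/p}\le Ch^{\alpha},\qquad W_p(M_\#\tilde\nu_\star,M_\#\tilde\nu_h)\le Ch^{\alpha}.$$
◆

The leading term is the error that the finite element method makes on $Y_\infty$ with a randomly placed mesh of unit size. Fix an invertible matrix $A$. Let $g\in L^2(\mathbb R^d)$ be such that $g+\Gamma$ is continuous and piecewise linear on $A\mathcal K$, and $\int\nabla g\cdot\nabla\phi=0$ for every nodal basis function $\phi$. Put $g_R=\eta(\cdot/R)g$. With $\tau$ uniform on $\mathbb R^d/A\mathbb Z^d$ and independent of $Y_\infty$, define
$$\Xi_A^R=-\max_{z\in(A\mathbb Z^d-\tau)\cap B_R}\Big\{Y_\infty(z)+\ell_{g_R(\cdot-z)}(Y_\infty)\Big\}. \tag{4}$$

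**Proposition 1.** *The function $g$ exists and is unique, and $g=0$ if $d=1$. As $R\to\infty$, the variables $\Xi_A^R$ converge in every $L^p$, $p<\infty$, to a sub-Gaussian variable $\Xi_A$.* ◆

Under Assumption 3 we set
$$\beta_A=\mathbb E\,\Xi_A,\qquad b(x)=\frac{\sigma\beta_{A_i}}{\kappa(x)}\ \text{ on }D_i,\qquad b=0\ \text{ elsewhere in }\bar D .$$

**Theorem 3 (Exact Asymptotics and Continuity Correction).** *Let Assumptions 1–3 hold, let $p\in[1,\infty)$, and let $h\to0$.*

*(a) Jointly with $u$,*
$$h^{-\alpha}\big(M(u)-M(u_h)\big)\longrightarrow\frac{\sigma}{\kappa(x_\star)}\sum_i\mathbf 1\{x_\star\in D_i\}\,\Xi_{A_i}$$
*in law, where the $\Xi_{A_i}$ are independent of $u$. All moments converge.*

*(b) Let $q_\star$ and $q_h$ be the quantile functions of the maximum under $\tilde\nu_\star$ and $\tilde\nu_h$, and let $\bar b(m)=\mathbb E_{\tilde\nu_\star}[b(x_\star)\mid M=m]$. Then*
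$$q_h=q_\star-h^\alpha\,\bar b\circ q_\star+o(h^\alpha)\quad\text{in }L^p(0,1).$$
*In particular,*
$$h^{-\alpha}W_p(M_\#\tilde\nu_\star,M_\#\tilde\nu_h)\longrightarrow\big(\mathbb E_{\tilde\nu_\star}|\bar b(M)|^p\big)^{1/p}.$$

*(c) Let $\tilde\nu_h^{\,c}$ be the translate of $\tilde\nu_h$ by the finite element function $h^\alpha I_hb$. Then*
$$W_p(M_\#\tilde\nu_\star,M_\#\tilde\nu_h^{\,c})=o(h^\alpha).$$
◆

**Proposition 2 (Sharpness).** *Every $\Xi_A$ is unbounded above. Moreover, $\beta_A>0$ if $d=1$, and also if $d=2$ and $A\mathcal K$ is equilateral.* ◆

**Remark 1.** The pathwise order $h^\alpha$ is therefore exact on every piecewise uniform mesh. The Wasserstein order is exact in one dimension and on equilateral meshes in two. We have not determined the sign of $\beta_A$ for other element shapes. Theorem 3 holds for them, but we do not exclude that the limit in (b) is zero. ◆

**Remark 2.** The number $\beta_A$ depends only on the element, so it need be estimated only once. It can also be avoided: if the family contains meshes with parameters $h$ and $h/2$, then (b) gives
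$$\frac{2^\alpha q_{h/2}-q_h}{2^\alpha-1}=q_\star+o(h^\alpha).$$
◆

## 4 Examples

### 4.1 One-dimensional Poisson Equation

Take $D=(0,1)$, $\kappa=1$ and a uniform mesh of width $h$. Theorem 3 gives
$$W_p(M_\#\tilde\nu_\star,M_\#\tilde\nu_h)\sim\beta_1\,\sigma\,\tilde\nu_\star(M>0)^{1/p}\,h^{3/2},\qquad\beta_1>0 .$$
This is the white-noise version of the experiment on the maximum in [20]. It was suggested there that accurate sensors make the maximum behave like a point evaluation and restore order two. For white noise, no fixed set of noisy sensors does so asymptotically.

We do not claim that the measured value $1.35$ estimates $3/2$. That experiment also involves a positive correlation length, an approximate load covariance and Monte Carlo error.

### 4.2 Two-dimensional Poisson Equation

Take $\kappa=1$ and an equilateral mesh of a triangle, rhombus or hexagon. Then $\bar b$ is constant, and
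$$q_h=q_\star-\beta_A\sigma h+o(h),\qquad W_p(M_\#\tilde\nu_\star,M_\#\tilde\nu_h)\sim\beta_A\sigma h,\qquad\beta_A>0 .$$
To first order, StatFEM shifts the whole law of the peak downwards, which is the unsafe direction. The shift is the same for the prior and for every posterior, whatever the sensors report.

## 5 Conclusion

Under white-noise loading, the error of StatFEM for the maximum is governed by a universal field at the peak. This yields a rate on general meshes, an exact bias on piecewise uniform meshes, and a correction that needs no further PDE solves.

Several questions remain. These include the sign and value of $\beta_A$ for general elements, the rate of the corrected method, and the crossover when the correlation length of the load is comparable to $h$. Our limits are also taken with the sensors fixed, and a network that is refined with the mesh may behave differently.

---

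# Supplementary Material: Proofs

We first study a periodic field, for which translation invariance is available (S1, S2). We then transfer the results to $D$ (S3), analyse the nodal error (S4), and prove the main statements (S5, S6).

## S1 Estimates at the Maximum of a Periodic Field

Let $\mathbb T=\mathbb R^d/\mathbb L$ be a flat torus of injectivity radius greater than $100$. On $\mathbb T$, $|z|$ is the distance to $0$. Let $X$ be the Gaussian field on $\mathbb T$ with Cameron–Martin norm $\|\Delta v\|_2$, normalised to vanish at a fixed point outside $B_{50}$. For smooth $\varphi$ we have $(X,\varphi)=\ell_{-\Delta\varphi}(X)$, and we use this formula to define $(w,\varphi)$ for any continuous $w$.

Let $\hat x$ be the maximiser of $X$ and put
$$Y=X(\hat x+\cdot)-X(\hat x).$$
Since $X$ has stationary increments, $\hat x$ is uniform and independent of $Y$.

**Lemma 1.** *For $r\le10$, $t>0$ and every kernel $k$ on $\mathbb T$:*

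*(a) $\|\sup_{B_r}|Y|\|_\psi\lesssim r^\alpha$;*

*(b) $\|\ell_k(Y)\|_\psi\lesssim N(k)$;*

*(c) $\mathbb P(\sup_{|y|>r}Y(y)>-t)\lesssim tr^{-\alpha}$.*

*Proof.* **Step 1: second differences.** Put $\delta_zw=w(0)-\frac12(w(z)+w(-z))$. Then $\delta_z=\ell_{\Gamma_z}$, where $\Gamma_z$ is the corresponding second difference of the periodic Green's function of $-\Delta$. We use scaling on $B_{2|z|}$, and the bound $|\Gamma_z(y)|\lesssim|z|^2|y|^{-d}$ outside it, to obtain
$$\|\Gamma_z\|_{5/3}\lesssim|z|^{\alpha+d/10},\qquad\|\Gamma_z\|_{5/2}\lesssim|z|^{\alpha-d/10}. \tag{S1}$$

Near the origin, the periodic Green's function of $\Delta^2$ is $\Phi(|x|^2)$ plus a smooth even function, where
$$\Phi(t)=\frac{t^{3/2}}{12},\qquad\frac{t\log t}{16\pi},\qquad-\frac{\sqrt t}{8\pi}\qquad(d=1,2,3).$$
In each case $\Phi$ is strictly convex and $\Phi(0)=0$. For $|y|,|z|\le1$, convexity and the parallelogram law give
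$$\begin{aligned}\langle\Gamma_y,\Gamma_z\rangle&=\tfrac12\Phi(|y+z|^2)+\tfrac12\Phi(|y-z|^2)-\Phi(|y|^2)-\Phi(|z|^2)+O(|y|^2|z|^2)\\&\ge\Big[\Phi(|y|^2+|z|^2)-\Phi(|y|^2)-\Phi(|z|^2)\Big]-C|y|^2|z|^2 .\end{aligned} \tag{S2}$$
The bracket is continuous and positive for $y,z\neq0$. It is homogeneous of degree $2\alpha$, also when $d=2$.

**Step 2: a lattice maximum.** Let $\mathbb T_n=2^{-n}\mathbb L/\mathbb L$, and define $Y_n$ like $Y$, using the maximiser of $X$ over $\mathbb T_n$. Then $Y_n\to Y$ uniformly, almost surely. By translation invariance, $Y_n$ has the law of $X-X(0)$ conditioned to be nonpositive on $\mathbb T_n$. This is a convex condition, and the resulting law is invariant under $y\mapsto-y$. All constants below are independent of $n$.

For $z\in\mathbb T_n\setminus\{0\}$, let $\pi_z=\pi_{-z}\ge0$ be the density of $Y_n(z)$ at $0$. Gaussian integration by parts on an orthant, as in [23], gives
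$$\mathbb E\,\ell_k(Y_n)=-\sum_z\pi_z\operatorname{Cov}\big(\ell_k(X),X(z)-X(0)\big)=\sum_z\pi_z\langle k,\Gamma_z\rangle . \tag{S3}$$
In particular, the mean $m=\mathbb EY_n$ satisfies
$$-m(y)=\mathbb E\,\delta_yY_n=\sum_z\pi_z\langle\Gamma_y,\Gamma_z\rangle .$$

At scale $r$, define the slope $\mathbf g\in\mathbb R^d$ by $\mathbf g_i=(Y_n(r\mathbf e_i)-Y_n(-r\mathbf e_i))/2r$. It has a symmetric log-concave density. By (G3) and (1),
$$Y_n(y)=m(y)+\mathbf g\cdot y+J(y),\qquad\big\|\sup\nolimits_{B_{2r}}|J|\big\|_\psi\lesssim r^\alpha . \tag{S4}$$

**Step 3: the key bound.** We claim that
$$a:=\max_{r\in2^{\mathbb Z}}\ r^\alpha\!\!\sum_{r/2<|z|\le r}\!\!\pi_z\ \lesssim1 . \tag{S5}$$
The idea is that a large $a$ pushes the field far below zero, where the constraint has little effect.

Let $r$ attain the maximum, and let $r_0$ be a small constant fixed below. Suppose first that $r\ge r_0$. Apply (S3) with $k=-\Delta\varphi$ and $\varphi=1-\eta(2\cdot/r_0)$. This gives
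$$\sum_{|z|>r_0/2}\pi_z\le-\mathbb E(Y_n,\varphi)\lesssim\mathbb E\|X\|_\infty,$$
which proves (S5) in this case.

Now suppose that $r<r_0$, and let $\mathcal A=\{r/4<|y|<2r\}$. Use (S2) for $|z|\le1$, and (S1) with Hölder's inequality for $|z|>1$. Since $\sum_z|z|^2\pi_z\lesssim a$, we obtain
$$-m(y)\ge(c-Cr^{d/10})\,ar^\alpha\ge\tfrac c2\,ar^\alpha\qquad(y\in\mathcal A), \tag{S6}$$
provided that $r_0$ is small.

Choose a constant $K$ such that $\sup_{B_{2r}}|J|\le Kr^\alpha$ with probability at least $1-2^{-d-2}$. On this event $\mathbf g$ lies in the deterministic set
$$\mathcal C=\{v:\ v\cdot y\le-m(y)+Kr^\alpha\text{ for all }y\in\mathcal A\cap\mathbb T_n\}.$$
A symmetric log-concave density is at least as large at $v/2$ as at $v$. Therefore
$$\mathbb P(\mathbf g\in\mathcal C/2)\ge2^{-d}\,\mathbb P(\mathbf g\in\mathcal C)\ge2^{-d-1}.$$
With probability at least $2^{-d-2}$, it follows that
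$$Y_n\le\tfrac12m+\tfrac32Kr^\alpha\quad\text{on }\mathcal A\cap\mathbb T_n . \tag{S7}$$

Take a smooth $\varphi$ supported in $\mathcal A$, with $\|\Delta\varphi\|_2=1$, $0\le\varphi\le Cr^\alpha$, and $\varphi\ge cr^\alpha$ on $\{r/2<|y|\le r\}$. Put $Z=(Y_n,\varphi)$. By (S3) and (G3),
$$\mathbb EZ\le-ca,\qquad\operatorname{Var}Z\le1 .$$
If $a$ exceeds a suitable constant, (S6) and (S7) show that $E=\{Y_n+\varphi\le0\text{ on }\mathbb T_n\}$ has probability at least $2^{-d-2}$. On the other hand, (G1) gives $\mathbb E[\mathbf 1_Ee^{-Z-1/2}]=1$. Splitting $E$ according to whether $Z\le-ca/2$, we find
$$2^{-d-2}\le e^{1/2-ca/2}+4/(ca)^2 .$$
This bounds $a$ and proves (S5).

**Step 4: conclusion.** By (S1), (S3) and (S5),
$$|\mathbb E\,\ell_k(Y_n)|\lesssim\sum_{r\in2^{\mathbb Z}}\min\big(\|k\|_{5/3}\,r^{-d/10},\ \|k\|_{5/2}\,r^{d/10}\big)\lesssim N(k).$$
By (G3), the centred variable has sub-Gaussian norm $O(\|k\|_2)$. Fatou's lemma now gives (b).

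In particular $|m(y)|\lesssim|y|^\alpha$. Passing to the limit in (S4) gives $\|\sup_{B_{2r}}|Y(y)-\mathbf g\cdot y|\|_\psi\lesssim r^\alpha$, where $\mathbf g$ is now the slope of $Y$. Since $Y\le0$, we have $r|\mathbf g_i|\le\delta_{r\mathbf e_i}Y$. Thus (b) yields (a).

For (c), take $\varphi=cr^\alpha(1-\eta(\cdot/r))$ with $\|\Delta\varphi\|_2=1$, and put $Z=(Y_n,\varphi)$. The preceding bounds give $\mathbb E|Z|\lesssim1$. Given $Y_n-Z\varphi$, the variable $Z$ is standard normal conditioned on a half-line $(-\infty,z_0]$. Its conditional density is at most $C(1+z_0^-)$, and $z_0^-\le|Z|$. If $Y_n(z)>-t$ at a lattice point with $|z|>r$, then $z_0-Z<t/(cr^\alpha)$. This has probability $O(tr^{-\alpha})$, and we let $n\to\infty$. ∎

## S2 The Tangent Field

Let $V$ be the Gaussian field with Cameron–Martin space $H_0^2(B_5)$ and norm $\|\Delta v\|_2$, extended by zero. For $r\le1$, orthogonal decomposition of the Cameron–Martin space gives
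$$X=r^\alpha V(\cdot/r)+X^r .$$
Here $X^r$ is independent of $V$, biharmonic in $B_{5r}$, and equal to $X$ outside that ball.

Let $\Omega_0$ be the set of functions with a unique global maximiser $x_v$, lying in $B_1$. Let $\Omega_1\supset\Omega_0$ be the set of functions whose restriction to $\bar B_3$ has a unique maximiser $x_v$, lying in $B_1$. Define
$$\Theta(v)=\big(x_v,\ (v(x_v+\cdot)-v(x_v))|_{\bar B_1}\big),\qquad Q_j(F)=\mathbb P(V\in\Omega_j,\ \Theta(V)\in F).$$
The measure $Q_0$ is nonzero, by (G5) and because $\eta$ lies in the support of $V$. Write $P_Y$ for the law of $Y|_{\bar B_1}$, and put
$$\mathbb P_r=\mathbb P(\,\cdot\mid\hat x\in B_r),\qquad\Theta_r=(\hat x/r,\ \mathcal Z_rY|_{\bar B_1}).$$
The law of $Y$ is the same under $\mathbb P_r$ and $\mathbb P$.

**Lemma 2.** *For each $\delta>0$ there are a constant $C_\delta$ and $X^r$-measurable events $E_r$, with $\mathbb P_r(E_r)\ge1-\delta$, such that for all $r\le1$ and Borel $F$,*
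$$\mathbb P_r(\Theta_r\in F)\le\delta+C_\delta\,Q_1(F)^{1/2}, \tag{S8}$$
$$\mathbb P(\hat x\in B_r,\ \Theta_r\in F\mid X^r)\ge C_\delta^{-1}Q_0(F)^2\quad\text{on }E_r . \tag{S9}$$
*Moreover,*
$$Q_1(F)\lesssim(\mathrm{Leb}\otimes P_Y)(F)^\theta . \tag{S10}$$

*Proof.* Fix $x_1$ with $|x_1|=6r$, and put $\varphi=r^\alpha\eta((\cdot-x_1)/r)$. The event
$$O_K=\Big\{X(x_1)+Kr^\alpha>\max_{\mathbb T\setminus B_{7r}}X,\quad(X,\varphi)\le K\Big\}$$
is $X^r$-measurable. On this event $X+K\varphi$ is maximised in $B_{7r}$, so (G1) gives
$$\mathbb P(O_K)\le e^{CK^2}\,\mathbb P(\hat x\in B_{7r}).$$
On $\{\hat x\in B_r\}$, both $r^{-\alpha}(\max X-X(x_1))$ and $|(X,\varphi)|$ are at most $Cr^{-\alpha}\sup_{B_{8r}}|Y|$. Lemma 1(a) therefore gives $\mathbb P_r(O_K^c)\le Ce^{-cK^2}$. Since $\hat x$ is uniform, every event $E$ satisfies
$$\mathbb P_r(E)\le Ce^{-cK^2}+7^de^{CK^2}\operatorname{ess\,sup}\mathbb P(E\mid X^r). \tag{S11}$$
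In particular $\|V\|_\infty$ is tight under $\mathbb P_r$, uniformly in $r$.

The function $W=r^{-\alpha}(\max X^r-X^r(r\,\cdot))$ is nonnegative, and it is biharmonic in $B_5$. On $\{\hat x\in B_r\}$,
$$\sup_{B_5}W\le r^{-\alpha}\sup_{B_{6r}}|Y|+2\|V\|_\infty .$$
By interior regularity, $E_r=\{\|\Delta(\chi_3W)\|_2\le K\}$ has $\mathbb P_r$-probability at least $1-\delta/2$ for a suitable $K=K(\delta)$.

Put $V'=V-\chi_3W$. Then
$$r^{-\alpha}\big(X(r\,\cdot)-\max X^r\big)=V'-(1-\chi_3)W\le V',$$
with equality on $\bar B_3$. Consequently
$$\{V'\in\Omega_0\}\subset\{\hat x\in B_r\}\subset\{V'\in\Omega_1\},$$
and $\Theta_r=\Theta(V')$ on the middle event. Given $X^r$, and on $E_r$, the field $V'$ is a Cameron–Martin shift of $V$ of norm at most $K$. The first inclusion and (G1) give (S9). The second inclusion, (G1) and (S11) give (S8).

Finally, if $v\in\Omega_1$ and $\|v\|_\infty\le t$, then $v+3t\chi_2$ belongs to $\Omega_0$ and has the same value of $\Theta$. Hence
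$$Q_1(F)\le Ce^{-ct^2}+e^{Ct^2}Q_0(F)^{1/2}.$$
Optimising in $t$ gives $Q_1(F)\lesssim Q_0(F)^\theta$. Integrating (S9) with $r=1$ gives $Q_0(F)^2\lesssim(\mathrm{Leb}\otimes P_Y)(F)$, and (S10) follows. ∎

**Lemma 3.** *There is a field $Y_\infty$, whose law is invariant under every $\mathcal Z_r$, with the following property. If a random $w\in C(\bar B_1)$ has law absolutely continuous with respect to $P_Y$, then $\mathcal Z_rw\to Y_\infty$ in total variation on every ball. The law of $Y_\infty$ does not depend on $\mathbb T$.*

*Proof.* **A zero–one law.** Let $\mathcal F_r$ be the $\sigma$-field generated by the values on $B_r$. We show that $\bigcap_r\mathcal F_r$ is $P_Y$-trivial, an analogue of Millar's law for Markov processes [18].

Let $A$ belong to this $\sigma$-field. For each $r$ there is a Borel set $F_r$ such that $\{Y\in A\}=\{\Theta_r\in F_r\}$ on $\{\hat x\in B_r\}$. After replacing $A$ by its complement if necessary, $F_r$ carries at least half the mass of $Q_0$ along a sequence $r\to0$. Along this sequence, (S9) gives
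$$p_r:=\mathbb P_r(Y\in A\mid X^r)\ge c_\delta>0\quad\text{on }E_r .$$

Under $\mathbb P_r$ we have $\|Y-(X^r-X^r(0))\|_\infty\to0$ in probability. Indeed, $Y$ is uniformly continuous with a fixed law, $|\hat x|<r$, and $\|V\|_\infty$ is tight. Approximating $\mathbf 1_A(Y)$ in $L^1$ by bounded Lipschitz functions of $Y$, we deduce that $\mathbb E_r|\mathbf 1_A(Y)-p_r|\to0$. Thus
$$\mathbb P(Y\notin A)\le\delta+c_\delta^{-1}\,\mathbb E_r\big[p_r\mathbf 1\{Y\notin A\}\big]\longrightarrow\delta .$$
As $\delta$ is arbitrary, $\mathbb P(Y\in A)=1$.

**An invariant law.** Extend $Y$ periodically. By (S8), the laws of $\mathcal Z_rY$, $r\le1$, are tight on $C(\bar B_1)$, and hence, by scaling, on $C(\mathbb R^d)$. The Krylov–Bogolyubov averages
$$\frac1T\int_0^T\operatorname{Law}(\mathcal Z_{e^{-t}}Y)\,\mathrm dt$$
therefore have a subsequential limit. It is scale invariant, and we take it as the law of $Y_\infty$. The bound (S8) passes to the limit for open sets. By outer regularity and (S10), the law of $Y_\infty|_{\bar B_1}$ is absolutely continuous with respect to $P_Y$.

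**Convergence.** If a law has density $p$ with respect to $P_Y$, its density on $\mathcal F_r$ is $\mathbb E[p\mid\mathcal F_r]$. By reverse martingale convergence and the zero–one law, this tends to $1$ in $L^1$. Hence the total variation distance between the laws of $w$ and $Y_\infty$ on $\bar B_{rR}$ tends to zero. Applying $\mathcal Z_r$ proves the convergence.

The normalised second marginal of $Q_1$ is an admissible law for $w$, by (S10). It does not involve $\mathbb T$, so neither does the limit. ∎

## S3 Transfer to the Boundary Value Problem

From now until the end of the proof of Theorem 3(a), statements about the prior are proved with $\sigma=1$ and $\bar f=0$. This loses nothing. The maps $M$ and $R_h$ are positively homogeneous, and by (G1) a mean load changes the law of $u$ by a density that lies in every $L^p$, $p<\infty$.

**Lemma 4.** *There is $\rho_0>0$ such that, if $\rho\le\rho_0$ and $B(x_0,7\rho)\subset D$, the field $w$ in (3) satisfies*
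$$\mathbb P\Big(x_\star\in B(x_0,\rho),\ \big(\tfrac{x_\star-x_0}{\rho},\,\mathcal Z_\rho w|_{\bar B_1}\big)\in F\Big)\lesssim\rho^{-1}(\mathrm{Leb}\otimes P_Y)(F)^\theta$$
*for every Borel set $F$.*

*Proof.* Put
$$U=\rho^{-\alpha}(\kappa u)(x_0+\rho\,\cdot),\qquad\kappa_\rho=\rho^{-\alpha}\kappa(x_0+\rho\,\cdot).$$
The set $E=\{v\in\Omega_1:\Theta(v)\in F\}$ depends only on the values on $\bar B_3$ and is invariant under adding constants. On the event in the lemma, $U-M\kappa_\rho\in E$.

**A fixed level.** Write $u=u^0+u^1$ with independent summands, where $u^0$ has Cameron–Martin space $H_0^2(B(x_0,5\rho))$ and $\mathcal L^2u^1=0$ in that ball. The corresponding part $U^0$ of $U$ has Cameron–Martin space $H_0^2(B_5)$, with norm
$$\|-\Delta v+\nabla\cdot(\mathbf bv)\|_2,\qquad\mathbf b=\rho\,(\nabla\log\kappa)(x_0+\rho\,\cdot).$$
Integration by parts gives
$$\int\Delta v\ \mathbf b\cdot\nabla v=\int\Big(\tfrac12(\nabla\cdot\mathbf b)|\nabla v|^2-\nabla v\cdot(D\mathbf b)\nabla v\Big),$$
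and $\int\Delta v\,v\,\nabla\cdot\mathbf b=-\int\nabla v\cdot\nabla(v\,\nabla\cdot\mathbf b)$. The squared norm thus differs from $\|\Delta v\|_2^2$ by at most $C\rho^2\|v\|_{H^1}^2$.

Relative to $\|\Delta v\|_2^2$, the form $\|v\|_{H^1}^2$ has eigenvalues $O(j^{-2/d})$, which are square summable since $d\le3$. Hence (G6) applies to $U^0$ and $V$ when $\rho_0$ is small.

For fixed $m\in\mathbb R$, write $U-m\kappa_\rho=U^0+W_m$, with $W_m$ independent of $U^0$. Since $\mathcal L^2(u^1-m)=0$, interior regularity gives $\|\chi_3W_m\|_{H^2}\lesssim\sup_{B_5}|W_m|$. Let $K\ge1$. Discarding the event $\|U^0\|_\infty>K$ and using (G6) and (G1), we obtain
$$\mathbb P\Big(U-m\kappa_\rho\in E,\ \sup_{B_5}|U-m\kappa_\rho|\le K+1\Big)\le\varepsilon_K:=Ce^{-cK^2}+e^{CK^2}Q_1(F)^{1/4}. \tag{S12}$$

**The random level.** Put $\mu(v)=\max_{\bar B_3}v/\kappa_\rho$ and
$$E'=\Big\{v:\ v-\mu(v)\kappa_\rho\in E,\ \ \sup_{B_5}|v-\mu(v)\kappa_\rho|\le K,\ \ |\mu(v)|\le K\Big\}.$$
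The map $t\mapsto\mu(U+t\chi_3)$ is Lipschitz and increases with slope at least $c\rho^\alpha$. If $t\in[0,1]$ and $U+t\chi_3\in E'$, then the event in (S12) occurs for $m=\mu(U+t\chi_3)\in[-K,K]$. Changing variables from $t$ to $m$ gives
$$\int_0^1\mathbb P(U+t\chi_3\in E')\,\mathrm dt\lesssim\rho^{-\alpha}K\varepsilon_K .$$
These shifts have bounded Cameron–Martin norm. By (G1), $\mathbb P(U\in E')\lesssim(\rho^{-\alpha}K\varepsilon_K)^{1/2}$.

On $\{x_\star\in B(x_0,\rho)\}$ we have $\mu(U)=M$. For $|y|<6\rho$ we also have
$$0\le M-u(x_\star+y)\le2u(x_\star)-u(x_\star+y)-u(x_\star-y)\le4\sup_{B(x_0,7\rho)}|u-\Pi u| .$$
By (1) and (G2), the two size conditions in $E'$ fail on this event with probability at most $Ce^{-cK^2}$. Choose $K^2=1+c'\log(1/Q_1(F))$ with $c'$ small, or let $K\to\infty$ if $Q_1(F)=0$. The lemma follows from (S10). ∎

*Proof of Theorem 1.* Countably many balls $B(x_0,\rho)$ as in Lemma 4 cover $D$. Partition $D$ into Borel sets, each contained in one of these balls, and condition on the set containing $x_\star$. By Lemma 4, the conditional law of $\mathcal Z_\rho w|_{\bar B_1}$ is absolutely continuous with respect to $P_Y$. Lemma 3 gives the convergence. Lemma 1(c) passes to the limit and yields
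$$\mathbb P\Big(\sup_{|y|>r}Y_\infty(y)>-t\Big)\lesssim tr^{-\alpha}. \tag{S13}$$
Hence $Y_\infty$ is negative away from the origin. ∎

The next lemma keeps the maximiser away from the boundary.

**Lemma 5.** *We have $\mathbb P(M>0,\ \operatorname{dist}(x_\star,\partial D)\le\rho)\lesssim\rho^c$. If $d\ge2$, then $M>0$ almost surely. If $d=1$, then almost surely on $\{M=0\}$ there is a random $c'>0$ with $u\le-c'\operatorname{dist}(\cdot,\partial D)$.*

*Proof.* The norm $\|u\|_{C^{1/4}}$ is sub-Gaussian, and $M\le\|u\|_{C^{1/4}}\operatorname{dist}(x_\star,\partial D)^{1/4}$. For the first claim it therefore suffices to prove $\mathbb P(0<M\le t)\lesssim t^c$.

**Dimension one.** The function $\varphi=\mathcal L^{-1}1$ is comparable to the distance to $\partial D$. By (G1), $T=\sup_Du/\varphi$ has a bounded density. Since $M>0$ exactly when $T>0$, this proves the last claim. The field $u$ lies in $C^{1,1/4}$, so $\|u/\varphi\|_{C^{1/4}}$ is sub-Gaussian. If $T\ge s$ and this norm is at most $1/s$, then $u/\varphi\ge s/2$ at a point of distance at least $cs^8$ from $\partial D$. Then $M>cs^9$, and hence $\mathbb P(0<M\le cs^9)\lesssim s$.

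**Dimensions two and three.** Choose coordinates in which $D$ agrees locally with $\{x_d>0\}$, and consider points at height $x_d=\rho$. The modulus of continuity of $H^2$ functions bounds the variance of $u$ there by $Cs_\rho^2$, where
$$s_\rho^2=\rho^2\log(1/\rho)\quad(d=2),\qquad s_\rho^2=\rho\quad(d=3).$$
We claim that the expected maximum over these points is at least $cs_\rho\sqrt{\log(1/\rho)}$. Then (G2) gives $\mathbb P(M\le c\rho)\lesssim\rho^c$, which finishes the proof. It suffices to treat a geometric sequence of values of $\rho$.

Suppose that $\psi_I\in H^2\cap H_0^1$ have orthogonal Laplacians of bounded $L^2$ norm. Then the covariance of $u$ dominates that of $c\sum_IZ_I\psi_I$, with independent standard normal $Z_I$. By (G4), it suffices to prove the claim for such a sum.

For $d=3$, take $c\rho^{-2}$ disjoint bumps of radius $\rho/2$ and amplitude $\rho^{1/2}$, centred at height $\rho$.

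For $d=2$, take a binary tree of discs $B(c_I,r_I)$ centred on the boundary. The two children of a disc are disjoint, have one eighth of its radius, and lie in its concentric half. Put $\psi_I=x_2\,\eta((x-c_I)/r_I)$. Each $\psi_I$ is linear on the supports of its descendants, so the Laplacians are orthogonal. Stop at depth $n$, and let $\rho$ be half the radius of a leaf. At height $\rho$ above the centre of a leaf, the field is $\rho$ times the sum of the $Z_I$ along its branch. Choosing the larger child at each step gives an expected maximum of at least $c\rho n\ge c\rho\log(1/\rho)$. ∎

## S4 The Nodal Error

For a node $x$ with $\operatorname{dist}(x,\partial D)>\sqrt h$, define the kernel
$$k_x=\kappa(x)\,\eta\big((\cdot-x)/\sqrt h\big)\,e_x\quad(d\ge2),\qquad k_x=0\quad(d=1).$$

**Lemma 6.** *Let Assumptions 1 and 2 hold.*

*(a) For $x\in D$ and $Ch\le r\le\operatorname{dist}(x,\partial D)$,*
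$$\|e_x\|_2\lesssim h^\alpha,\qquad\|e_x\|_{5/2}\lesssim h^{\alpha-d/10},\qquad\|e_x\|_{L^2(D\setminus B(x,r))}\lesssim h^2r^{-d/2}\log(r/h).$$
*The first two bounds hold throughout $\bar D$. If $d=1$ and $x$ is a node, then $\|e_x\|_2\lesssim h^2$.*

*(b) We have $N(k_x)\lesssim h^\alpha$, and*
$$u_h(x)-u(x)=\kappa(x)^{-1}\ell_{k_x}\big(\kappa(u-M)\big)+\varepsilon_x,\qquad\|\varepsilon_x\|_\psi\lesssim h^{\alpha+1/5}.$$

*(c) Under Assumption 3, $h^{d-2}k_x(x+h\,\cdot)$ converges in $L^{5/3}(\mathbb R^d)$ to the function $g$ associated with $A_i$, uniformly over nodes in compact subsets of $D_i$. This function is unique and lies in $L^{5/3}\cap L^{5/2}$.*

*Proof.* (a) Let $q\in\{5/3,2\}$, $f\in L^q$ and $v=\mathcal L^{-1}f$. On a bounded convex domain, the inverse Dirichlet Laplacian maps $L^q$ into $W^{2,q}$ for $1<q\le2$ [10]. Since $-\Delta v=(f+\nabla\kappa\cdot\nabla v)/\kappa$, we get $\|v\|_{W^{2,q}}\lesssim\|f\|_q$.

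Interpolation, Céa's lemma and the Aubin–Nitsche argument [6] give
$$\|v-I_hv\|_2+\|v-R_hv\|_2\lesssim h^{2+d/2-d/q}\|f\|_q,\qquad\|v-I_hv\|_\infty\lesssim h^{2-d/q}\|f\|_q .$$
The inverse inequality yields $\|v-R_hv\|_\infty\lesssim h^{2-d/q}\|f\|_q$. The first two bounds follow from (2) by duality.

If $d=1$ and $x$ is a node, then $G_x$ is smooth on each element. Hence $\|e_x\|_2=\|R_hG_x-G_x\|_2\lesssim h^2$.

For the third bound, let $f\in L^2$ vanish on $B(x,r)$. Interior regularity, applied after subtracting an affine function, gives $|D^2v|\lesssim r^{-d/2}\|f\|_2$ on $B(x,r/2)$. For $d\ge2$, the interior estimate of Schatz and Wahlbin [21] states that
$$|(v-R_hv)(x)|\lesssim\log(r/h)\inf_{\phi\in V_h}\|v-\phi\|_{L^\infty(B(x,r/4))}+r^{-d/2}\|v-R_hv\|_2 .$$
The right-hand side is $O(h^2r^{-d/2}\log(r/h)\|f\|_2)$. For $d=1$, the same bound follows from the nodal estimate and interpolation. Duality completes the proof of (a).

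(b) For $d=1$ this is the nodal estimate, so let $d\ge2$. Hölder's inequality on dyadic annuli and (a) give, for large $R$,
$$\|k_x\|_{5/3}\lesssim h^{\alpha+d/10},\qquad\|k_x\|_{L^{5/3}(B(x,Rh)^c)}\lesssim h^{\alpha+d/10}R^{-2d/5}\log R . \tag{S14}$$
Hence $N(k_x)\lesssim h^\alpha$. Insert $\mathcal Lv=-\Delta(\kappa v)+\nabla\cdot(v\nabla\kappa)$ in (2), and use $H^1\subset L^{5/2}$. This gives
$$\big|(R_hv-v)(x)-\kappa(x)^{-1}\ell_{k_x}(\kappa v)\big|\lesssim\Big(\|k_x\|_{5/3}+\|e_x\|_{L^2(D\setminus B(x,\sqrt h/2))}\Big)\|v\|_{H^2}\lesssim h^{\alpha+1/5}\|v\|_{H^2}.$$
The same functional applied to $u$ is thus Gaussian with standard deviation $O(h^{\alpha+1/5})$. Finally, $|\ell_{k_x}(\kappa)|\lesssim\|k_x\|_{5/3}$ and $M$ is sub-Gaussian.

(c) Two candidates for $g$ differ by a piecewise linear function in $L^2$. By the inverse inequality, this difference lies in $H^1$. Its gradient is orthogonal to those of all compactly supported piecewise linear functions, and hence to itself. This proves uniqueness. For $d=1$, the function $\Gamma=-|\cdot|/2$ is piecewise linear, so $g=0$.

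Let $d\ge2$. The regularity used in (a) shows by duality that $G_x$ is bounded in $L^{5/2}$. Moreover,
$$-\Delta\big(\kappa G_x-\Gamma(\cdot-x)\big)=-\nabla\cdot(G_x\nabla\kappa).$$
By the interior Calderón–Zygmund estimate [11], the gradient of $\kappa G_x-\Gamma(\cdot-x)$ is locally bounded in $L^{5/2}$. Since $\kappa$ is Lipschitz and $|y|^{2-d}\in L^{5/2}_{\rm loc}$, so is the gradient of $\kappa(x)G_x-\Gamma(\cdot-x)$. The rescaling $v\mapsto h^{d-2}v(x+h\,\cdot)$ multiplies this norm by $h^{3d/5-1}$, which tends to zero. Therefore
$$\kappa(x)h^{d-2}e_x(x+h\,\cdot)=P_h-\Gamma+o(1)\quad\text{in }W^{1,5/2}_{\rm loc},$$
where $P_h$ is piecewise linear on $A_i\mathcal K$ and absorbs an additive constant.

The left-hand side is bounded in $L^2\cap L^{5/2}$. Every sequence of meshes and nodes thus has a subsequence along which the nodal values of $P_h$ converge. Galerkin orthogonality passes to the limit, so the limit of the left-hand side has the properties defining $g$. Uniqueness gives local convergence of the whole family, and (S14) controls the tails. ∎

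A *configuration* is a finite $c$-separated set of points $z\in\mathbb R^d$ that meets $B_C$, together with kernels $k_z$ satisfying $N(k_z)\le C$. Here $c$ and $C$ are fixed. Its error functional is
$$\Xi(v)=-\max_z\{v(z)+\ell_{k_z}(v)\}.$$

**Lemma 7.** *Let $v=\mathcal Z_rY$ with $r\le1$, and consider configurations whose points and kernel supports lie in $B_{1/r}$.*

*(a) Uniformly over such configurations, $\|\Xi(v)\|_\psi\lesssim1$.*

*(b) Suppose that two configurations have the same points in $B_R$, and that $N(k_z-k_z')\le\delta$ at those points. Then*
$$\mathbb P\big(|\Xi(v)-\Xi'(v)|>\sqrt\delta\big)\lesssim R^{-\alpha/2}+R^d\sqrt\delta .$$

*Both statements also hold for $v=Y_\infty$, with no restriction on supports.*

*Proof.* The bounds of Lemma 1 are invariant under rescaling. The term belonging to a point of $B_C$ is sub-Gaussian, which bounds $\Xi$ from above.

The shell $2^j<|z|\le2^{j+1}$ contains $O(2^{jd})$ points. By Lemma 1(b,c), outside an event of probability $O(2^{-j\alpha/2})$, all of them satisfy
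$$|\ell_{k_z}(v)|\le2^{j\alpha/2},\qquad v(z)\le-2\cdot2^{j\alpha/2}.$$
Thus, outside an event of probability $O(R^{-\alpha/2})$, every term with $|z|\ge R$ is at most $-cR^{\alpha/2}$. Since $v\le0$, a union bound over the remaining points gives
$$\mathbb P(-\Xi>t)\lesssim R^{-\alpha/2}+R^de^{-ct^2}.$$
Taking $R=e^{c't^2}$ with $c'$ small proves (a).

The same estimates show that both maxima in (b) are attained in $B_R$, except with probability $O(R^{-\alpha/2})$. Applying Lemma 1(b) and Markov's inequality to the differences $k_z-k_z'$ proves (b). Lemma 3 carries both statements over to $Y_\infty$. ∎

*Proof of Proposition 1.* Lemma 6(c), applied on $D=A(0,1)^d$, gives the assertions about $g$. It also shows that $N(g_R)$ is bounded and that $N(g_R-g_{R'})\to0$ as $R,R'\to\infty$. Condition on $\tau$. By Lemma 7, the variables $\Xi_A^R$, for large $R$, are uniformly sub-Gaussian and Cauchy in probability. ∎

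## S5 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Write $M_h=M(u_h)$.

**Step 1: localisation.** The field $u-u_h$ has standard deviation $O(h^\alpha)$. Its increments have standard deviation $O(|x-y|^{1/2})$, by the inverse inequality and $\alpha\ge1/2$. Hence (G2) gives
$$\big\|\,\|u-u_h\|_\infty\big\|_\psi\lesssim h^\alpha\sqrt{\log(1/h)} . \tag{S15}$$
Put $\varrho=h^{1/20}$ and $t_h=h^{\alpha-1/20}$. Let $\mathcal G_h$ be the event on which $M>0$ and the following hold:

1. $\operatorname{dist}(x_\star,\partial D)\ge16\varrho$;
2. $u<M-t_h$ outside $B(x_\star,\varrho)$;
3. $\|u-u_h\|_\infty\le t_h/2$, and all the remainders in Lemma 6(b) satisfy $|\varepsilon_x|\le h^{\alpha+1/10}$.

We claim that $\mathbb P(\{M>0\}\setminus\mathcal G_h)\lesssim h^c$. Lemma 5 handles the first condition. The third follows from (S15) and a union bound.

For the second, cover $\{x:\operatorname{dist}(x,\partial D)\ge16\varrho\}$ by $O(\varrho^{-d})$ balls $B$ of radius $\varrho/4$ centred in that set. Shifting by a bump that equals $1$ on $B$ and vanishes outside the doubled ball $2B$ shows, by (G1), that
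$$\max_{\bar B}u-\max_{\bar D\setminus2B}u$$
has density $O(\varrho^{-\alpha})$. If the first condition holds and the second fails, one of these variables lies in $[0,t_h]$. This has probability $O(t_h\varrho^{-\alpha-d})=O(h^{1/4})$, which proves the claim.

By (S15) and Hölder's inequality, the event $\{M>0\}\setminus\mathcal G_h$ contributes $o(h^\alpha)$ to the $L^p$ norm of $M-M_h$. So does $\{M=0\}$. That event is null unless $d=1$, and then $0\le M_h\le\max_x|u_h(x)-u(x)|$, with the maximum taken over nodes. By Lemma 6(a), this is $O(h^2\sqrt{\log(1/h)})$ in $L^p$.

**Step 2: the error at the peak.** On $\mathcal G_h$, the maximum of $u_h$ is attained at a node $x\in B(x_\star,\varrho)$. At such nodes $\kappa(x)=(1+O(\varrho))\kappa(x_\star)$. Lemma 6(b) gives
$$h^{-\alpha}(M-M_h)=\frac{1+O(\varrho)}{\kappa(x_\star)}\,\Xi_h+O(h^{1/10}). \tag{S16}$$
Here $\Xi_h=\Xi(\mathcal Z_hw)$, for the configuration with points $(x-x_\star)/h$ and kernels $h^{d-2}k_x(x_\star+h\,\cdot)$, where $x$ runs over the nodes in $B(x_\star,\varrho)$. This configuration is a deterministic function of $x_\star$.

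Let $2\varrho\le\rho\le\rho_0$. Cover $\{x:\operatorname{dist}(x,\partial D)\ge8\rho\}$ by $O(\rho^{-d})$ balls as in Lemma 4. Under $\mathrm{Leb}\otimes P_Y$ the position is independent of the field, so Lemma 7(a) applies with $r=h/\rho$. Lemma 4 then gives
$$\mathbb P\big(\operatorname{dist}(x_\star,\partial D)\ge8\rho,\ |\Xi_h|>t\big)\lesssim\rho^{-4}e^{-ct^2}.$$
Take $\rho=\max(2\varrho,\rho_0e^{-c't^2})$ with $c'$ small. If $\rho=2\varrho$, the distance condition holds on $\mathcal G_h$. Otherwise Lemma 5 bounds the probability that it fails there by $Ce^{-ct^2}$. In both cases
$$\mathbb P(\mathcal G_h,\ |\Xi_h|>t)\lesssim e^{-ct^2}.$$
With (S16), this proves the first bound of the theorem.

**Step 3: the posterior.** We now allow general $\bar f$ and $\sigma$. Let $\Sigma$ and $\Sigma_h$ be the prior covariances, and put
$$\mathsf K=\Sigma S^*(\epsilon^2I+S\Sigma S^*)^{-1}:\mathbb R^s\to C(\bar D),$$
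with $\mathsf K_h$ defined in the same way. By Lemma 6(a), the two covariance functions differ uniformly by $O(h^\alpha)$. The range of $\mathsf K$ lies in $H^2\cap H_0^1$. Consequently $\|\mathsf K_h-R_h\mathsf K\|\lesssim h^\alpha$.

With an independent $\zeta\sim\mathcal N(0,\epsilon^2I)$, Matheron's rule for Gaussian conditioning shows that
$$\tilde u=u+\mathsf K(\mathbf v-Su-\zeta),\qquad\tilde u_h=u_h+\mathsf K_h(\mathbf v-Su_h-\zeta)$$
have laws $\tilde\nu_\star$ and $\tilde\nu_h$. They satisfy
$$\tilde u_h-R_h\tilde u=(\mathsf K_h-R_h\mathsf K)(\mathbf v-Su-\zeta)+\mathsf K_hS(u-u_h).$$
The components of $S$ are finite measures, so $S(u-u_h)$ is $O(h^\alpha)$ in $L^p$ by Minkowski's inequality. The same is then true of $\|\tilde u_h-R_h\tilde u\|_\infty$. Finally, $\tilde\nu_\star$ has a bounded density with respect to $\nu_\star$, so the first bound applies to $M(\tilde u)-M(R_h\tilde u)$. ∎

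*Proof of Theorem 3(a).* Take a ball as in Lemma 4 with $B(x_0,7\rho)\subset D_i$. Condition on any event $E\subset\{x_\star\in B(x_0,\rho)\}$ of positive probability.

By Lemma 4, $x_\star$ has a density. For almost every value of $x_\star$, the conditional law of $\mathcal Z_\rho w|_{\bar B_1}$ is absolutely continuous with respect to $P_Y$. By Lemma 3 and dominated convergence, on every fixed ball the law of $(x_\star,\mathcal Z_hw)$ converges in total variation to $\operatorname{Law}(x_\star)\otimes\operatorname{Law}(Y_\infty)$.

Let $\tau_h\in\mathbb R^d/A_i\mathbb Z^d$ be the class of $(x_\star-x)/h$, where $x$ is any node in $D_i$. Its law tends to the uniform law in total variation. For continuous compactly supported densities of $x_\star$ this follows from Riemann sums, and the general case follows by $L^1$ approximation. Hence, for fixed $R$, the expression (4) evaluated at $(\tau_h,\mathcal Z_hw)$ converges in law to $\Xi_{A_i}^R$.

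Compare this expression with $\Xi_h$. On any fixed ball, the two configurations have the same points once $R$ is large and $h$ is small. By Lemma 6(c), the $N$-distance between their kernels tends to zero as $h\to0$ and then $R\to\infty$. Lemmas 7(b) and 4 show that the two variables differ by a quantity that tends to zero in probability in the same iterated limit.

Thus $\Xi_h\to\Xi_{A_i}$ in law, conditionally on every such $E$. This is joint convergence with $u$ to an independent limit. Countably many of these balls cover $\bigcup_iD_i$, which contains $x_\star$ almost surely on $\{M>0\}$. The claim follows from (S16) and Step 1 above. Moments converge by Theorem 2. ∎

*Proof of Theorem 3(b,c).* We treat the two parts together. For (b), put $M_h=M(u_h)$ and $B=b(x_\star)$. For (c), put $M_h=M(u_h+h^\alpha I_hb)$ and $B=0$. In both cases,
$$h^{-\alpha}(M-M_h)\text{ is bounded in every }L^p\text{ and converges weakly in }L^2\text{ to }B, \tag{S17}$$
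$$\mathbb P(M=0,\ M_h>0)\to0 . \tag{S18}$$
Statement (S18) follows from the last part of Lemma 5, since for $d=1$ the nodal errors and the correction are $o(h)$. For (b), statement (S17) follows from part (a). For (c), note that on $\{M>0\}$ the maximising nodes, with or without the correction, converge to $x_\star$ in probability. The function $b$ is almost surely continuous at $x_\star$. The correction therefore adds $h^\alpha(b(x_\star)+o(1))$ to the maximum.

Put $\lambda=\Lambda(u)/\mathbb E\Lambda(u)$ and $\lambda_h=\Lambda(u_h)/\mathbb E\Lambda(u_h)$. The two distribution functions are
$$F(m)=\mathbb E[\lambda\mathbf 1\{M\le m\}],\qquad F_h(m)=\mathbb E[\lambda_h\mathbf 1\{M_h\le m\}].$$
The map $t\mapsto M(u+t\mathcal L^{-1}1)$ is convex, and strictly increasing where it is positive. By (G1), $F$ is therefore absolutely continuous on $(0,\infty)$. Let $\bar B(m)=\mathbb E_{\tilde\nu_\star}[B\mid M=m]$. We first show that
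$$J_h:=h^{-\alpha}(F_h-F)\longrightarrow\bar BF'\quad\text{in }L^1_{\rm loc}(0,\infty). \tag{S19}$$

**Step 1: the likelihood does not contribute.** By Lemma 6(a), $h^{-\alpha}e_x$ is bounded in $L^2(D)$ and tends weakly to zero for each fixed $x$. Integrating against the components of $S$ shows that the Gaussian vector $h^{-\alpha}S(u_h-u)$ tends weakly to zero in $L^2(\mathbb P)$. By Taylor's theorem, so does $h^{-\alpha}(\lambda_h-\lambda)$.

For each $m>0$ we have $\mathbf 1\{M_h\le m\}\to\mathbf 1\{M\le m\}$ in $L^2$. Thus $h^{-\alpha}\mathbb E[(\lambda_h-\lambda)\mathbf 1\{M_h\le m\}]$ is bounded and tends to zero pointwise. It remains to study
$$\tilde J_h(m)=h^{-\alpha}\,\mathbb E\big[\lambda\,(\mathbf 1\{M_h\le m\}-\mathbf 1\{M\le m\})\big].$$

**Step 2: weak convergence.** For a bounded test function $\phi$, put $T_h(u;\phi)=h^{-\alpha}\int_{M_h}^{M}\phi$, so that $\int\phi\tilde J_h=\mathbb E[\lambda T_h(u;\phi)]$. By (S17), $\tilde J_h$ is bounded in $L^1$. For $\phi\in C_c(0,\infty)$,
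$$\int\phi\,\tilde J_h\longrightarrow\mathbb E[\lambda\,\phi(M)B]=\int\phi\,\bar BF' .$$

**Step 3: equicontinuity.** Fix $m_0>0$, and let $\phi$ be measurable and supported in $[m_0,\infty)$, with $|\phi|\le1$. Take $\chi\in C_c^\infty(D)$ with values in $[0,1]$, equal to $1$ at distance at least $\rho$ from $\partial D$. On that set, (2) and Lemma 6(a) give $R_h\chi-\chi=o(h^\alpha)$ uniformly.

Consider the event on which $u\le m_0/4$ within distance $2\rho$ of $\partial D$ and $\|u-u_h\|_\infty\le m_0/16$. Its probability tends to one as $h\to0$ and then $\rho\to0$. On this event, for $0<t<m_0/4$,
$$T_h(u+t\chi;\phi)=T_h(u;\phi(\cdot+t))+o(1),$$
uniformly in $\phi$. Indeed, both terms vanish if $M<m_0/2$. Otherwise the shift adds $t$ to $M$ and $t+o(h^\alpha)$ to $M_h$.

By (G1), $\mathbb E[\lambda T_h(u+t\chi;\phi)]=\mathbb E[\lambda^{(t)}T_h(u;\phi)]$, where $\lambda^{(t)}\to\lambda$ in $L^2$ as $t\to0$. The moment bounds in (S17) control the exceptional event. Letting $h\to0$, then $t\to0$, and finally $\rho\to0$, we obtain
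$$\lim_{t\downarrow0}\ \limsup_{h\to0}\ \|\tilde J_h(\cdot-t)-\tilde J_h\|_{L^1(m_0,\infty)}=0 .$$
Thus $\tilde J_h$ is asymptotically close in $L^1_{\rm loc}$ to its one-sided mollifications, and these converge by Step 2. This proves (S19).

**Step 4: quantiles.** Let $q_h$ now denote the quantile function of $F_h$. For $m>0$ and fixed $t\in\mathbb R$,
$$q_h(F(m))\le m-th^\alpha\iff J_h(m-th^\alpha)\ge h^{-\alpha}\big(F(m)-F(m-th^\alpha)\big).$$
In the second inequality, the two sides converge in $L^1_{\rm loc}$ to $\bar BF'$ and $tF'$. For $\mathrm dF$-almost every $m>0$ we have $F'(m)>0$ and $q_\star(F(m))=m$. Letting $t$ range over the rationals, we conclude that
$$h^{-\alpha}(q_\star-q_h)\to\bar B\circ q_\star\quad\text{in measure on }(F(0),1).$$
At any level below $F(0)$, both quantiles vanish for small $h$, by (S18), and $\bar B(0)=0$.

By Theorem 2, $h^{-\alpha}(q_\star-q_h)$ is bounded in every $L^p(0,1)$. This remains true with the correction, which moves the maximum by $O(h^\alpha)$. Convergence in measure therefore implies convergence in every $L^p$. ∎

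## S6 Proof of Proposition 2

**Unboundedness.** Let $\varphi=1-\eta(\cdot/r)$ and $t>0$. Subtracting a nonnegative function that vanishes at $0$ preserves the constraint defining $Y_n$. Apply (G1) to a rescaled copy of $\varphi$, and pass to the limit by Fatou's lemma, first in $n$ and then in the scale. For bounded continuous $F\ge0$, this gives
$$\mathbb EF(Y_\infty)\ge\mathbb E\Big[F(Y_\infty-t\varphi)\,e^{t(Y_\infty,\varphi)-t^2\|\Delta\varphi\|_2^2/2}\Big].$$
The law of $Y_\infty-t\varphi$ is thus absolutely continuous with respect to that of $Y_\infty$.

For small $r$, with positive probability $\bar B_r$ lies in the interior of an element of $A\mathcal K-\tau$. Then $\varphi(z)=1$ at every node $z$, and $g(\cdot-z)$ is harmonic on $B_r$. Hence $\ell_{g_R(\cdot-z)}(\varphi)$ vanishes for $|z|\le R/2-r$. Since $g\in L^2$, it tends to zero uniformly in $z$ as $R\to\infty$. Replacing $Y_\infty$ by $Y_\infty-t\varphi$ therefore increases $\Xi_A$ by $t$. As $t$ is arbitrary, $\Xi_A$ is unbounded above.

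**Dimension one.** Let $\beta_A^\circ$ be defined like $\beta_A$, with $g$ replaced by zero. By (S13), $\beta_A^\circ>0$ in every dimension. For $d=1$ we have $\beta_A=\beta_A^\circ$.

**Equilateral meshes.** Take $\mathbb L=LA\mathbb Z^2$ with $L$ a large integer, and mesh $\mathbb T$ by $hA\mathcal K$ with $h=1/n$. Normalise $X$ and its periodic Ritz projection $X_h$ to have mean zero.

The proofs of Lemma 6, of the first bound in Theorem 2 and of Theorem 3(a) apply to this problem. There is no boundary, and Lemma 7 applies without Lemma 4. Using the kernels $k_x$, and then zero kernels together with Lemma 1(a), we obtain
$$\mathbb E\max X-\mathbb E\max X_h=\beta_Ah+o(h),\qquad\mathbb E\max X-\mathbb E\max_{\rm nodes}X=\beta_A^\circ h+o(h).$$
By (G4), it suffices to show that increments of $X_h$ between nodes have variances no larger than those of $X$. This gives $\beta_A\ge\beta_A^\circ>0$.

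Both nodal fields are stationary. Fix a nonzero frequency of the nodal lattice, and let $\sum$ run over its aliases $\vartheta$. Let $\hat\phi$ be the Fourier transform of the nodal basis function, normalised by $\hat\phi(0)=1$. Up to a common factor, the spectral weights of $X$ and $X_h$ are respectively
$$\sum|\vartheta|^{-4}\quad\text{and}\quad\frac{\mathsf m}{\mathsf a^2},\qquad\text{where }\ \mathsf m=\sum\hat\phi^2,\quad\mathsf a=\sum|\vartheta|^2\hat\phi^2 .$$
By Cauchy–Schwarz, $\mathsf m^2\le\sum|\vartheta|^{-4}\cdot\sum|\vartheta|^4\hat\phi^4$. It is therefore enough to prove
$$\sum|\vartheta|^4\hat\phi^4\le\mathsf m\,\mathsf a^2 . \tag{S20}$$

Let $\omega_1,\omega_2,\omega_3$ be the scalar products of $\vartheta$ with the three edge vectors of an element, oriented so that $\omega_1+\omega_2+\omega_3=0$. Since the element is equilateral, $|\vartheta|^2$ is a constant multiple of $\omega_1^2+\omega_2^2+\omega_3^2$. The constant cancels in (S20), so we take it to be one. Then
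$$|\vartheta|^4=2(\omega_1^4+\omega_2^4+\omega_3^4).$$
Put $x_i=4\sin^2(\omega_i/2)$. The basis function is the three-direction box spline [9], so $\hat\phi^2=\prod_ix_i/\omega_i^2$.

Any two of the $\omega_i$ run independently over their aliases modulo $2\pi$. The one-dimensional sums are
$$\sum_{j\in\mathbb Z}\frac{x_i}{(\omega_i+2\pi j)^2}=1,\qquad\sum_{j\in\mathbb Z}\frac{x_i^2}{(\omega_i+2\pi j)^4}=1-\frac{x_i}6 .$$
Let $s_1,s_2,s_3$ be the elementary symmetric polynomials in the $x_i$. The relation $\omega_1+\omega_2+\omega_3=0$ gives $4s_2=s_1^2+s_3$. The first sum gives $\mathsf a=s_1$, and the mass matrix gives
$$\mathsf m=\tfrac12+\tfrac16\sum_i\cos\omega_i=1-\frac{s_1}{12}.$$
With $\{i,j,l\}=\{1,2,3\}$, the second sum gives
$$\begin{aligned}\sum|\vartheta|^4\hat\phi^4&=2\sum_ix_i^2\Big(1-\frac{x_j}6\Big)\Big(1-\frac{x_l}6\Big)\\&=2(s_1^2-2s_2)-\frac{s_1s_2-3s_3}{3}+\frac{s_1s_3}{18}\\&=s_1^2\Big(1-\frac{s_1}{12}\Big)-\frac{s_1s_3}{36}\ \le\ \mathsf m\,\mathsf a^2 .\end{aligned}$$
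This proves (S20) and the proposition. ∎
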